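\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\RWZ}{R_{\mathrm{WZ}}}
\allowdisplaybreaks

\begin{document}

\title{Secure Source Coding with Side-information and Shared Key under Causal Disclosure: The Exact Region at the Wyner--Ziv Rate, for Degraded Side-information, and for Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghourchian, Stavrou, Oechtering and Skoglund found the rate-distortion-equivocation region of a finite memoryless source when the legitimate parties share a key and the decoder and the eavesdropper have different side-information. Equivocation is the logarithmic loss of an eavesdropper who predicts each source symbol after the earlier ones are disclosed. We allow this eavesdropper any loss with a continuous Bayes risk. We give a single-letter achievable region and prove that it is exact in each of four cases: the message rate is the Wyner--Ziv rate; one side-information is a degraded version of the other; the decoder's loss is logarithmic, which also covers lossless coding; or the eavesdropper's loss is logarithmic, which is the earlier theorem. In general, the region is exact up to $2\sqrt{\tau\log|\cX|}$ bits in the message and key rates, where $\tau$ is the excess over the Wyner--Ziv rate and $\cX$ is the source alphabet. An example shows that exactness can fail for arbitrarily small $\tau>0$.

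\medskip\noindent
\textbf{Keywords---} Wyner--Ziv coding, secrecy, causal disclosure, side-information, shared key, key extraction.
\end{abstract}

\section{Introduction}

A sender describes a memoryless source over a public link. The receiver combines the description with a shared key and with side-information (SI) that the sender does not see. An eavesdropper reads the description and has SI of its own. At each time, the eavesdropper takes an action, incurs a loss that depends on the current source symbol, and then learns that symbol. This assumption is known as causal disclosure. We ask how large the eavesdropper's loss can be made for a given message rate, key rate, and distortion at the receiver.

For the logarithmic loss, the eavesdropper's total loss is its equivocation, and the question is answered by \cite[Theorem 1]{GSOS}. That answer says little about other losses. Remark~\ref{rmk:binning} gives two codes with the same asymptotic rate and the same optimal equivocation rate. The eavesdropper guesses at least $95\%$ of the symbols under one of them and about $3\%$ under the other.

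\subsection{Literature Review}

Source coding with a secret key goes back to Shannon \cite{Shannon}, and Yamamoto \cite{Yamamoto} treated lossy reconstruction. Secrecy can also come from SI at the decoder, in the setting of Wyner and Ziv \cite{WZ}. Prabhakaran and Ramchandran \cite{PR} studied this for lossless coding, and Villard and Piantanida \cite{VP} for lossy coding. Ghourchian et al.\ \cite{GSOS} determined the region when both resources are present. G\"unl\"u et al.\ \cite{GSBP} extended that model to a remote source. Chia and Kittichokechai \cite{CK} considered SI that the encoder also knows, and extracted a key from it. The works \cite{PR,VP,GSOS,GSBP,CK} all measure secrecy by equivocation or, equivalently, by leakage.

Causal disclosure is due to Cuff \cite{Cuff10}. Schieler and Cuff \cite{SC} found the full trade-off under this assumption when the decoder has no SI. Their model is broader than ours in other respects, since it allows a joint payoff, noisy disclosure, and disclosure of the reconstruction. The observation that equivocation is the case of logarithmic loss is from \cite{Cuff13,SC}. Causal disclosure over a wiretap channel was studied in \cite{SSCP}. Song, Cuff and Poor \cite{SCP} considered a general loss with SI at both receivers, but with neither a key nor disclosure, and obtained an inner bound that is tight in some special cases. We know of no earlier characterization for a general loss under causal disclosure with Wyner--Ziv SI.

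\subsection{Contribution}

We give an achievable region with three auxiliary random variables and prove four matching converses. One of them recovers \cite[Theorem 1]{GSOS}. The other three allow any loss with a continuous Bayes risk at the eavesdropper. In particular, for every finite source, every pair of SI channels and every pair of such losses, we find the optimal trade-off between key rate and secrecy among codes that compress at the Wyner--Ziv rate. Above that rate, we bound the possible gap and show by an example that it can be positive. The exact region outside the four cases remains open.

The code has three layers. The middle layer is eventually conceded to the eavesdropper, but first a key is extracted from it at the rate of Ahlswede and Csisz\'ar \cite{AC}. Passing an extracted key from one block to the next is a known technique \cite{CE}. Under causal disclosure the direction has to be reversed: the key of a block protects the \emph{preceding} block, so it has served its purpose by the time it is disclosed.

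The converse starts from a telescoping identity of the kind used in \cite{VP,GSOS}. The new difficulty is that the eavesdropper's knowledge need not be a part of the decoder's. Near the Wyner--Ziv rate, the source symbols are almost independent given the decoder's observations; see \cite{SC13,Zhou} for related properties of good codes. We deduce that the eavesdropper's SI can be handed to the decoder at little cost, once a small fraction of it has been erased. The idea of discarding a few coordinates in order to exploit a bound on total correlation appears in Austin \cite[Lemma 3.7]{Austin}.

\subsection{Organization}

Section~\ref{sec:problem} defines the model and Section~\ref{sec:main} states the theorems. Section~\ref{sec:special} works out special cases and relates them to earlier results. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\subsection{Notation}

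\begin{itemize}
\item[-] All random variables (RVs) take finitely many values. Logarithms have base $2$, and $0\cdot\infty=0$.
\item[-] We write $X_i^j=(X_i,\dots,X_j)$ and $X^j=X_1^j$. For a set $s$ of indices, $X_s=(X_i)_{i\in s}$.
\item[-] $A\to B\to C$ is a Markov chain, and $\emptyset$ is a constant RV. The length of a binary string $J$ is $|J|$, and $\oplus$ is bitwise addition.
\item[-] $Z$ is a \emph{degraded version} of $Y$ if $p(z|x)=\sum_y p(y|x)q(z|y)$ for some channel $q$.
\end{itemize}

\section{Problem Statement}\label{sec:problem}

The triples $(X_i,Y_i,Z_i)$ are i.i.d.\ with probability mass function (PMF) $p(x,y,z)$. The encoder observes $X^n$, the decoder $Y^n$, and the eavesdropper $Z^n$.

\begin{definition}[Loss]\label{def:loss}
A loss is a function $\ell\colon\cX\times\mathcal{A}\to[0,\infty]$, for some set $\mathcal{A}$ of actions, whose Bayes risk
\[
\phi_\ell(q):=\inf_{a\in\mathcal{A}}\sum_x q(x)\ell(x,a)
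\]
is finite and continuous on the set of PMFs on $\cX$. The least expected loss of an observer of an RV $S$ is
\[
\ell(X\mid S):=\sum_s p(s)\,\phi_\ell\big(p_{X|S=s}\big).
\]
\end{definition}

Every nonnegative real-valued distortion measure with finitely many actions is a loss. So is the \emph{logarithmic loss}, for which the actions are PMFs on $\cX$, $\ell(x,a)=-\log a(x)$, and $\ell(X\mid S)=H(X\mid S)$. We fix a loss $d$ for the decoder and a loss $\ell$ for the eavesdropper.

\begin{definition}[Code]\label{def:code}
A code of length $n$ consists of a key $K$, uniform on a set $\mathcal{K}$ and independent of $(X^n,Y^n,Z^n)$, and a stochastic encoder that maps $(X^n,K)$ to a message $M\in\mathcal{M}$. Its rates are $R_n=\frac1n\log|\mathcal{M}|$ and $R_{0,n}=\frac1n\log|\mathcal{K}|$. Both receivers know the code and act optimally, so their average losses are
\[
D_n=\frac1n\sum_{i=1}^n d(X_i\mid M,K,Y^n),\qquad
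\Delta_n=\frac1n\sum_{i=1}^n \ell(X_i\mid M,Z^n,X^{i-1}).
\]
\end{definition}

\begin{definition}[Achievable $(R,R_0,D,\Delta)$]\label{def:ach}
A tuple $(R,R_0,D,\Delta)\in[0,\infty)^4$ is achievable if, for every $\delta>0$, some code satisfies
\[
R_n\le R+\delta,\quad R_{0,n}\le R_0+\delta,\quad D_n\le D+\delta,\quad \Delta_n\ge\Delta-\delta .
\]
\end{definition}

Independent repetitions of a code have the same four parameters, so the length may be taken as large as desired. If $\ell$ is logarithmic, the chain rule gives $\Delta_n=\frac1nH(X^n\mid M,Z^n)$, which is the criterion of \cite{GSOS}. The Wyner--Ziv function is
\[
\RWZ(D):=\min\{I(X;V\mid Y):\ V\to X\to Y,\ d(X\mid Y,V)\le D\}.
\]

\section{Main Results}\label{sec:main}

Let $\cR$ be the set of $(R,R_0,D,\Delta)\in[0,\infty)^4$ such that
\begin{align}
R&\ge I(X;V\mid Y),\label{eq:R}\\
R_0&\ge I(X;V\mid Y,T)-\big[I(Y;T\mid U)-I(Z;T\mid U)\big],\label{eq:R0}\\
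D&\ge d(X\mid Y,V),\label{eq:D}\\
\Delta&\le \ell(X\mid Z,T),\label{eq:Delta}
\end{align}
for some auxiliary RVs with $U\to T\to V\to X\to(Y,Z)$.

Here $V$ is what the decoder recovers, and $T$ is the part of $V$ that is conceded to the eavesdropper. Encrypting the rest takes $I(X;V\mid Y,T)$ bits per symbol. The bracket in \eqref{eq:R0} is the rate of the key extracted from $T$, with $U$ treated as public.

\begin{theorem}\label{thm:main}
Let $p(x,y,z)$ be a PMF on finite alphabets, and let $d$ and $\ell$ be losses as in Definition~\ref{def:loss}.
\begin{enumerate}
\item[(i)] Every tuple in $\cR$ is achievable.
\item[(ii)] If $(R,R_0,D,\Delta)$ is achievable, then $R\ge\RWZ(D)$ and
\[
(R+\rho,\,R_0+\rho,\,D,\,\Delta)\in\cR,\qquad \rho:=2\sqrt{\big(R-\RWZ(D)\big)\log|\cX|}.
\]
\item[(iii)] Under any one of the following conditions, $(R,R_0,D,\Delta)$ is achievable if and only if it belongs to $\cR$:
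\begin{enumerate}
\item[(a)] $R=\RWZ(D)$;
\item[(b)] $Z$ is a degraded version of $Y$, or $Y$ is a degraded version of $Z$;
\item[(c)] $d$ is the logarithmic loss;
\item[(d)] $\ell$ is the logarithmic loss.
\end{enumerate}
\end{enumerate}
The set $\cR$ is closed, and one may take $|\mathcal{U}|\le|\cX|+4$, $|\mathcal{T}|\le(|\cX|+4)^2$ and $|\mathcal{V}|\le(|\cX|+2)(|\cX|+4)^2$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The next theorem shows that (a) cannot be widened to a neighborhood of the Wyner--Ziv rate, and that (b) cannot be weakened to the less noisy order. Recall that $Z$ is \emph{less noisy} than $Y$ if $I(T;Z)\ge I(T;Y)$ for every input PMF and every $T\to X\to(Y,Z)$.

\begin{theorem}\label{thm:sharp}
There is a source with $|\cX|=4$ and with $Z$ less noisy than $Y$, and there is a $\{0,1\}$-valued loss $d=\ell$, such that for every $R>0$ some achievable tuple $(R,0,D,\Delta)$ lies outside $\cR$.
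\end{theorem}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\section{Special Cases}\label{sec:special}

We first check that case (d) gives the region of \cite[Theorem 1]{GSOS}. The elementary facts used below are collected in Lemma~\ref{lem} at the end of the section.

\begin{corollary}[Equivocation \cite{GSOS}]\label{cor:equiv}
If $\ell$ is logarithmic, a tuple is achievable if and only if \eqref{eq:R}, \eqref{eq:D} and
\begin{equation}\label{eq:equiv}
\Delta\le\min\{H(X\mid Z,U)-I(X;V\mid Y,U)+R_0,\ H(X\mid Z,U)\}
\end{equation}
hold for some $U\to V\to X\to(Y,Z)$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem}(a), condition \eqref{eq:R0} says that $H(X\mid Z,T)$ is at most the first term of the minimum. It is at most the second by the Markov chain. Hence \eqref{eq:Delta} implies \eqref{eq:equiv}.

Conversely, let $\mu$ be the minimum in \eqref{eq:equiv}, and replace $V$ by $(U,V)$. If $\mu\le H(X\mid Z,V)$, use the auxiliary triple $(V,V,V)$. Otherwise, Lemma~\ref{lem}(b) gives a $T$ between $U$ and $V$ with $H(X\mid Z,T)=\mu$, and we use $(U,T,V)$.
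\end{proof}

By \cite[Lemma 1]{GSOS}, the bound \eqref{eq:equiv} is the same as the one stated there.

\begin{corollary}[Lossless reconstruction]\label{cor:lossless}
Let $d$ be the Hamming distortion. For every $p(x,y,z)$ and every loss $\ell$, the tuple $(R,R_0,0,\Delta)$ is achievable if and only if $R\ge H(X\mid Y)$ and
\[
\Delta\le\ell(X\mid Z,T),\qquad H(X\mid Z,T)\le R_0+I(X;Y\mid U)-I(X;Z\mid U)
\]
for some $U\to T\to X\to(Y,Z)$.
\end{corollary}

\begin{proof}
If $H(X\mid Y,V)=0$, Lemma~\ref{lem}(a) turns \eqref{eq:R}, \eqref{eq:R0} and \eqref{eq:Delta} into the stated conditions. The choice $V=X$ therefore proves achievability. By Fano's inequality and concavity, vanishing Hamming distortion forces vanishing logarithmic loss at the decoder. The converse thus follows from case (c) with $D=0$.
\end{proof}

\begin{corollary}[Degraded SI]\label{cor:degraded}
If $Z$ is a degraded version of $Y$, the achievable region is given by \eqref{eq:R}, \eqref{eq:D}, \eqref{eq:Delta} and
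\[
R_0\ge I(X;V\mid Y,T)-I(Y;T)+I(Z;T),
\]
for some $T\to V\to X\to(Y,Z)$. If $Y$ is a degraded version of $Z$, the same holds with the key constraint $R_0\ge I(X;V\mid Y,T)$.
\end{corollary}

\begin{proof}
The bracket in \eqref{eq:R0} equals $[I(Y;T)-I(Z;T)]-[I(Y;U)-I(Z;U)]$. In the first case it is largest for $U=\emptyset$. In the second case it is never positive, and it vanishes for $U=T$.
\end{proof}

For $Y=Z=\emptyset$, this is the region of \cite[Corollary 4]{SC} for disclosure of the source, written with two separate losses.

The next corollary concerns three parties with different SI, the setting for which \cite{GSOS} anticipated a role for key extraction. It assumes that the encoder's SI is disclosed along with the source. It does not settle the equivocation problem raised in \cite{GSOS}, where that SI is never disclosed.

\begin{corollary}[SI at the encoder, causal SI at the eavesdropper]\label{cor:three}
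Let $(W_i,X_i,Y_i,Z_i)$ be i.i.d. Suppose that the encoder observes $(X^n,W^n,K)$ and that the eavesdropper acts at time $i$ on $(M,X^{i-1},W^{i-1},Z^i)$. For every $p(w,x,y,z)$ and all losses $d$ and $\ell$, a tuple is achievable if and only if \eqref{eq:D}, \eqref{eq:Delta} and
\[
R\ge I(X,W;V\mid Y),\qquad R_0\ge I(X,W;V\mid Y,T)-I(Y;T)
\]
hold for some $T\to V\to(X,W)\to(Y,Z)$.
\end{corollary}

\begin{proof}
Take $(X,W)$ as the source. For maps $\alpha\colon\mathcal{Z}\to\mathcal{A}$, define
\[
\ell'\big((x,w),\alpha\big):=\sum_z p(z|x,w)\,\ell(x,\alpha(z)).
\]
Its Bayes risk at a prior $q$ is $\ell(X\mid Z)$ computed under $q(x,w)p(z|x,w)$, which is continuous in $q$. Moreover, $\ell'(X,W\mid S)=\ell(X\mid Z,S)$ whenever $S\to(X,W)\to Z$. Given $(X^{i-1},W^{i-1})$, the sequence $Z^{i-1}$ is of no use to the eavesdropper. The problem is therefore that of Section~\ref{sec:problem} with loss $\ell'$ and with constant SI at the eavesdropper. The first part of Corollary~\ref{cor:degraded} applies.
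\end{proof}

\begin{remark}\label{rmk:binning}
Let $X$ be uniform on $q$ symbols, and let $Y$ equal $X$ with probability $\beta$ and an erasure otherwise. Take $Z=\emptyset$, $R_0=0$, lossless reconstruction, and the Hamming loss at the eavesdropper. In Corollary~\ref{cor:lossless}, $U=\emptyset$ is optimal and the constraint is $H(X\mid T)\le\beta\log q$. By Jensen's inequality,
\[
\ell(X\mid T)\le1-2^{-H(X\mid T)}\le1-q^{-\beta}.
\]
If $q^\beta$ is an integer, equality holds when $T$ is a uniformly chosen set of that size containing $X$, as in \cite[Theorem 2]{SC}.

Random binning at a rate just above $(1-\beta)\log q$ also approaches the optimal equivocation $\beta\log q$. However, once $\lceil\beta n\rceil$ symbols have been disclosed, there are exponentially fewer candidate sequences than bins, and the eavesdropper decodes the rest with high probability. Its loss is then at most $\beta+o(1)$. For $q=2^{100}$ and $\beta=1/20$, the optimal loss is $31/32$, while binning gives at most $1/20$.
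\end{remark}

\begin{lemma}\label{lem}
\begin{enumerate}
\item[(a)] If $U\to T\to V\to X\to(Y,Z)$, the right-hand side of \eqref{eq:R0} equals
\[
\Lambda(U,T,V):=H(X\mid Y,U)-H(X\mid Y,V)-H(X\mid Z,U)+H(X\mid Z,T).
\]
\item[(b)] Let $B\to X\to(Y,Z)$, let $A$ be a function of $B$, and let $S\in\{Y,Z\}$. For every $\mu\in[H(X\mid S,B),H(X\mid S,A)]$, there is an RV $C$ with $A\to C\to B\to X\to(Y,Z)$ and $H(X\mid S,C)=\mu$. We say that $C$ is between $A$ and $B$.
\item[(c)] For every loss $\ell$, the chain $X\to A\to B$ implies $\ell(X\mid A)\le\ell(X\mid B)$. There is also a concave nondecreasing function $\omega_\ell$, with $\omega_\ell(t)\to0$ as $t\to0$, such that for all RVs $X,A,B$,
\[
\ell(X\mid A)-\ell(X\mid A,B)\le\omega_\ell\big(I(X;B\mid A)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

\section{Conclusions}\label{sec:concl}

The equivocation region of \cite{GSOS} is one case of a region for general losses under causal disclosure. That region is exact at the Wyner--Ziv rate, for degraded SI, and when either receiver has logarithmic loss. In these cases, it is optimal to turn the decoder's advantage into a key and to spend that key on earlier source symbols. In general, spare message rate can be used to send one source symbol through the SI channels of another, and this can do strictly better. The optimal use of that spare rate is left open.

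\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We prove part (i) first, then parts (ii) and (iii). The cardinality bounds and the closedness of $\cR$ come last, and their proof does not depend on the other parts.

\subsection{Achievability}

We use two published results.
\begin{itemize}
\item[-] \emph{Strong functional representation} \cite[Theorem 1]{LE}. For finite RVs $(A,B)$, there are a finite RV $F$, independent of $A$, and a function $f$ such that $(A,f(A,F))$ has the law of $(A,B)$ and
\[
H(f(A,F)\mid F)\le I(A;B)+\log(I(A;B)+1)+4.
\]
\item[-] \emph{Random binning} \cite[Lemma 1 and Theorem 1]{YAG}. Let $(A_j,B_j)$ be i.i.d. Assign to each sequence $a^m$ an independent uniform string of $mr+O(1)$ bits, and let $J$ be the string of $A^m$. If $r>H(A\mid B)$, then $A^m$ can be decoded from $(J,B^m)$ with expected error probability tending to $0$. If $r<H(A\mid B)$, the expected total variation distance between $p(j,b^m)$ and $2^{-|J|}p(b^m)$ tends to $0$. Both expectations are over the assignment.
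\end{itemize}

Fix a tuple in $\cR$, its auxiliary RVs, and $\delta>0$. Replacing $T$ by $(U,T)$ and $V$ by $(U,T,V)$ changes none of \eqref{eq:R}--\eqref{eq:Delta}. So we assume that $U$ is a function of $T$ and that $T$ is a function of $V$. In Steps 1--4, all three parties have access to public random seeds, which are removed in Step 5.

\medskip\noindent\textbf{Step 1}: Generating the three layers.

Choose $k$ so large that $\gamma:=\log(k\log|\cX|+1)+4$ satisfies $3\gamma<k\delta$. Apply the functional representation to $(X^k,U^k)$. Then apply it to $(X^k,T^k)$ given each value of $U^k$, and to $(X^k,V^k)$ given each value of $T^k$, always with independent seeds. Let $F$ be the collection of all the seeds.

The RV $F$ is independent of $(X^k,Y^k,Z^k)$, the sequences $U^k,T^k,V^k$ are functions of $(X^k,F)$, and $(U^k,T^k,V^k,X^k,Y^k,Z^k)$ has exactly the i.i.d.\ law. By the chain rule, $H(A^k\mid F)\le kI(X;A)+3\gamma$ for $A\in\{\emptyset,U,T,V\}$. Hence, for $S\in\{Y,Z\}$,
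\[
I(X^k;F\mid S^k,A^k)\overset{(a)}{\le}I(X^k;F\mid A^k)\overset{(b)}{=}H(A^k\mid F)-kI(X;A)\le3\gamma .
\]
Here $(a)$ uses $(F,A^k)\to X^k\to S^k$, and $(b)$ follows by expanding $I(X^k;A^k,F)$ in two ways. Therefore,
\begin{equation}\label{eq:layer1}
kH(X\mid S,A)-k\delta<H(X^k\mid S^k,A^k,F)\le kH(X\mid S,A).
\end{equation}
Let $B$ come after $A$ in the list $\emptyset,U,T,V$. Since $B^k$ is a function of $(X^k,F)$ and determines $A^k$, subtracting \eqref{eq:layer1} for $B$ from \eqref{eq:layer1} for $A$ gives
\begin{equation}\label{eq:layer2}
\big|H(B^k\mid S^k,A^k,F)-kI(X;B\mid S,A)\big|<k\delta .
\end{equation}

\medskip\noindent\textbf{Step 2}: Binning one block and extracting a key.

A block consists of $m$ independent copies of Step 1. It has length $N=km$ and seeds $F^m$. Put
\[
r_1=I(X;U\mid Y),\quad r_2=I(X;T\mid Y,U),\quad r_3=I(X;V\mid Y,T),\quad \sigma=I(X;T\mid Z,U)-r_2,
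\]
and let $\kappa=\min\{r_3,\max\{0,\sigma-2\delta\}\}$. The number $\sigma$ is the bracket in \eqref{eq:R0}. Since $R_0\ge0$, we have
\begin{equation}\label{eq:rates}
r_1+r_2+r_3=I(X;V\mid Y)\le R,\qquad r_3-\kappa\le\max\{0,r_3-\sigma+2\delta\}\le R_0+2\delta .
\end{equation}

Let $J_1,J_2,J_3$ be random bin indices of $U^N,T^N,V^N$, respectively, with $|J_j|=\lceil N(r_j+\delta)\rceil$. Let $G$ be a further bin index of $T^N$, with $|G|=\lfloor N\kappa\rfloor$. We apply the binning results to the $m$ i.i.d.\ copies.

By \eqref{eq:layer2}, a decoder that knows $(Y^N,F^m)$ can recover $U^N$ from $J_1$, then $T^N$ from $J_2$, and then $V^N$ from $J_3$. If $\kappa>0$, then \eqref{eq:layer2} also gives
\[
k(r_2+\delta+\kappa)\le kI(X;T\mid Z,U)-k\delta<H(T^k\mid Z^k,U^k,F).
\]
So $(J_2,G)$ is asymptotically uniform and independent of $(U^N,Z^N,F^m)$ in total variation.

We fix bin assignments for which the three error probabilities and, if $\kappa>0$, this distance tend to $0$ as $m\to\infty$. Let $E:=(J_1,J_2,Z^N,F^m)$, and recall that $J_1$ is a function of $U^N$. The alphabet of $(G,E)$ has size $2^{O(N)}$, so the continuity of entropy in total variation yields
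\begin{equation}\label{eq:eta}
\eta:=|G|-H(G\mid E)=o(N).
\end{equation}
If $\kappa=0$, then $G$ is empty and $\eta=0$.

\medskip\noindent\textbf{Step 3}: Chaining the blocks backwards.

We use $L$ independent blocks, so $n=LN$. A subscript $b$ refers to block $b$, and bold letters denote whole blocks. The shared key is $K=(K_1,\dots,K_{L-1})$, where each $K_b$ has $|J_3|-|G|\ge0$ bits. The message $M$ consists of $(J_{1,b},J_{2,b})$ for $1\le b\le L$ and of
\[
C_b:=J_{3,b}\oplus(K_b,G_{b+1}),\qquad 1\le b<L .
\]
By \eqref{eq:rates}, the two rates are at most $R+3\delta+o(1)$ and $R_0+3\delta+o(1)$ as $m\to\infty$.

The decoder first recovers every $\mathbf{T}_b$ and computes every $G_b$. It then decrypts $J_{3,b}$ and recovers $\mathbf{V}_b$ for $b<L$. For fixed $L$, the probability of any error tends to $0$. Let $\Psi$ denote all observations of the decoder, including the seeds. By Fano's inequality, $H(V_i\mid\Psi)\to0$ uniformly over the positions $i$ in the first $L-1$ blocks. At those positions, Lemma~\ref{lem}(c) gives
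\[
d(X_i\mid\Psi)\le d(X_i\mid\Psi,V_i)+\omega_d\big(H(V_i\mid\Psi)\big)\le d(X\mid Y,V)+o(1).
\]
The decoder's average loss is thus at most $D+\frac1L\max_q\phi_d(q)+o(1)$.

\medskip\noindent\textbf{Step 4}: Bounding the eavesdropper's loss.

Let $\Theta_b:=(\mathbf{X}_b,\mathbf{Y}_b,\mathbf{Z}_b,\mathbf{F}_b)$, which determines all layers and bin indices of block $b$. Define
\[
\Gamma_b:=(\Theta^b,K^{b-1}),\qquad \Omega_b:=(C_b,E_{b+1},\dots,C_{L-1},E_L),\qquad \Omega_L:=\emptyset .
\]
For $b<L$, the RV $\Gamma_b$ determines $J_{3,b}$ and is independent of $(K_b,\Theta_{b+1})$. Hence
\[
I(\Gamma_b;C_b,E_{b+1})=I(\Gamma_b;C_b\mid E_{b+1})\le|J_3|-H(K_b,G_{b+1}\mid E_{b+1})=\eta .
\]
Since $\Gamma_{b+1}$ determines $(\Gamma_b,C_b,E_{b+1})$, the chain rule gives
\[
I(\Gamma_b;\Omega_b)\le\eta+I(\Gamma_b;\Omega_{b+1}\mid C_b,E_{b+1})\le\eta+I(\Gamma_{b+1};\Omega_{b+1}).
\]
Therefore $I(\Gamma_b;\Omega_b)\le L\eta$ for every $b$.

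At the start of block $b$, we give the eavesdropper
\[
\Xi_b:=(\Theta^{b-1},K^{b-1},\mathbf{T}_b,\mathbf{Z}_b,\mathbf{F}_b,\Omega_b).
\]
This determines $M$, $Z^n$, all seeds, and all earlier source blocks. In particular, it determines $C_{b-1}$, because $G_b$ is a function of $\mathbf{T}_b$. We have
\[
H(\mathbf{X}_b\mid\Xi_b)\overset{(a)}{\ge}H(\mathbf{X}_b\mid\mathbf{T}_b,\mathbf{Z}_b,\mathbf{F}_b)-I(\Gamma_b;\Omega_b)\overset{(b)}{\ge}NH(X\mid Z,T)-N\delta-L\eta .
\]
Step $(a)$ holds because $\mathbf{X}_b$ and all entries of $\Xi_b$ other than $\Omega_b$ are functions of $\Gamma_b$, and $(\Theta^{b-1},K^{b-1})$ is independent of $\Theta_b$. Step $(b)$ uses \eqref{eq:layer1}.

Number the positions within block $b$ by $i=1,\dots,N$. By the chain rule, the last bound says that
\[
\sum_{i=1}^N I(X_i;\Xi_b,X^{i-1}\mid Z_i,T_i)\le N\delta+L\eta .
\]
By Lemma~\ref{lem}(c) and the concavity of $\omega_\ell$, the eavesdropper's average loss in this block is at least
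\[
\frac1N\sum_{i=1}^N\ell(X_i\mid\Xi_b,X^{i-1})\ge\ell(X\mid Z,T)-\omega_\ell(\delta+L\eta/N).
\]
By \eqref{eq:eta}, this is at least $\Delta-\omega_\ell(2\delta)$ for large $m$.

\medskip\noindent\textbf{Step 5}: Removing the seeds.

Each value of the seeds defines a code in the sense of Definition~\ref{def:code}. The seeds are public and independent of the source, the SI and the key. Hence the two average losses bounded above are the mean of the pairs $(D_n,\Delta_n)$ of these codes. By Carath\'eodory's theorem, this mean is a convex combination of three such pairs. The encoder chooses among the three codes with the corresponding probabilities and announces its choice with two extra bits. Taking $\delta$ small, then $L$ large, and then $m$ large proves part (i).

\subsection{Converse}

Fix a code of length $n$. We repeatedly use the following \emph{memoryless property}: given $(X^n,M,K)$, the pairs $(Y_j,Z_j)$ are independent, with laws $p(y,z\mid X_j)$. Put
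\[
\Psi:=(M,K,Y^n),\qquad h:=\tfrac1nH(X^n\mid\Psi).
\]
Fix $\epsilon\in[0,1]$. Let $\mathcal{S}\subseteq\{1,\dots,n\}$ contain each index with probability $1-\epsilon$, independently of the other indices and of all other RVs. Let $\tilde Z_j=Z_j$ for $j\in\mathcal{S}$, and let $\tilde Z_j$ be a new erasure symbol otherwise. Define
\begin{align*}
U_i&:=(M,Y^{i-1},\tilde Z_{i+1}^n), & T_i&:=(U_i,X^{i-1}),\\
V_i&:=(T_i,K,Y_{i+1}^n), & V_i'&:=(U_i,K,X_{i+1}^n,Y_{i+1}^n).
\end{align*}
Let $Q$ be an independent uniform index. Set $U=(U_Q,Q)$, define $T,V,V'$ in the same way, and let $(X,Y,Z,\tilde Z)=(X_Q,Y_Q,Z_Q,\tilde Z_Q)$. The memoryless property gives
\[
U\to T\to V\to X\to(Y,Z,\tilde Z),\qquad U\to V'\to X\to(Y,Z,\tilde Z).
\]
We first derive bounds that hold for every code, and then treat the cases.

\medskip\emph{The two losses}: Each of $(Y_i,V_i)$ and $(Y_i,V_i')$ determines $\Psi$. Also, $X_i\to(M,Z^n,X^{i-1})\to(Z_i,T_i)$, since the erasures are independent and $Y^{i-1}$ can be simulated from $(X^{i-1},Z^{i-1})$. By Lemma~\ref{lem}(c),
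\begin{equation}\label{eq:losses}
D_n\ge d(X\mid Y,V),\qquad D_n\ge d(X\mid Y,V'),\qquad \Delta_n\le\ell(X\mid Z,T).
\end{equation}

\emph{The message rate}: We have $nR_n\ge I(X^n;M\mid K,Y^n)$, that is,
\begin{equation}\label{eq:cR}
R_n\ge H(X\mid Y)-h .
\end{equation}

\emph{The key rate}: Observe that $(U_i,\tilde Z_i)=(M,Y^{i-1},\tilde Z_i^n)$ and $(U_i,Y_i)=(M,Y^i,\tilde Z_{i+1}^n)$. The following sum therefore telescopes:
\begin{align*}
H(X^n\mid M,Y^n)-H(X^n\mid M,\tilde Z^n)
&=\sum_{i=1}^n\big[H(X^n\mid U_i,Y_i)-H(X^n\mid U_i,\tilde Z_i)\big]\\
&\overset{(a)}{=}n\big[H(X\mid Y,U)-H(X\mid\tilde Z,U)\big].
\end{align*}
Step $(a)$ holds because $H(X^n\mid U_i,X_i,Y_i)=H(X^n\mid U_i,X_i)=H(X^n\mid U_i,X_i,\tilde Z_i)$. Next, given $X^{i-1}$, the pair $(Y^{i-1},\tilde Z^{i-1})$ is independent of $(X_i,M,\tilde Z_i^n)$. Thus
\[
H(X^n\mid M,\tilde Z^n)=\sum_{i=1}^nH(X_i\mid M,\tilde Z^n,X^{i-1})=nH(X\mid\tilde Z,T).
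\]
We also have $nR_{0,n}\ge I(X^n;K\mid M,Y^n)=H(X^n\mid M,Y^n)-nh$. Together, these relations give
\[
R_{0,n}\ge H(X\mid Y,U)-h-I(X;T\mid\tilde Z,U).
\]
The event $\{Q\in\mathcal{S}\}$ is independent of $(U,T,X,Z)$, so
\[
I(X;T\mid\tilde Z,U)=(1-\epsilon)I(X;T\mid Z,U)+\epsilon I(X;T\mid U).
\]
Consequently,
\begin{equation}\label{eq:cR0}
R_{0,n}\ge H(X\mid Y,U)-h-H(X\mid Z,U)+H(X\mid Z,T)-\epsilon\log|\cX| .
\end{equation}

Let $g:=h-H(X\mid Y,V)$. This is nonnegative, because $(Y_i,V_i)$ determines $(\Psi,X^{i-1})$. By \eqref{eq:losses}--\eqref{eq:cR0} and Lemma~\ref{lem}(a),
\begin{equation}\label{eq:master}
\big(R_n+g,\ R_{0,n}+g+\epsilon\log|\cX|,\ D_n,\ \Delta_n\big)\in\cR .
\end{equation}

\medskip\emph{Proof of (ii) and of case (a)}: We bound $g$ through the conditional total correlation
\[
\tau_n:=\frac1n\sum_{i=1}^nH(X_i\mid\Psi)-h\ \in\ [0,\log|\cX|].
\]
The RV $V^0:=(M,K,Y^{Q-1},Y_{Q+1}^n,Q)$ satisfies $V^0\to X\to Y$, $d(X\mid Y,V^0)=D_n$, and $H(X\mid Y,V^0)=h+\tau_n$. Hence $\RWZ(D_n)\le H(X\mid Y)-h-\tau_n$, and \eqref{eq:cR} gives
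\begin{equation}\label{eq:tau}
\tau_n\le R_n-\RWZ(D_n).
\end{equation}

For a fixed set $s\subseteq\{1,\dots,n\}$, write $s_i=s\cap\{i+1,\dots,n\}$ and
\[
c_i(s):=I(X_i;X^{i-1},X_{s_i}\mid\Psi).
\]
We expand $H(X^n\mid\Psi)$ by revealing $X_s$ first and then the other symbols in increasing order:
\[
nh=H(X_s\mid\Psi)+\sum_{i\notin s}H(X_i\mid\Psi,X^{i-1},X_{s_i})
\le\sum_{i=1}^nH(X_i\mid\Psi)-\sum_{i\notin s}c_i(s).
\]
So $\sum_{i\notin s}c_i(s)\le n\tau_n$ for every $s$. The value $c_i(\mathcal{S})$ is independent of the event $\{i\notin\mathcal{S}\}$, which has probability $\epsilon$. Averaging over $\mathcal{S}$ gives
\begin{equation}\label{eq:pin}
\epsilon\sum_{i=1}^n\mathbb{E}[c_i(\mathcal{S})]\le n\tau_n .
\end{equation}

Given $(X_{s_i},Y_{s_i})$, the sequence $Z_{s_i}$ is independent of $(X^n,\Psi)$. Since $\Psi$ contains $Y_{s_i}$, it follows that
\[
H(X_i\mid\Psi,X^{i-1},Z_{s_i})\ge H(X_i\mid\Psi,X^{i-1},X_{s_i})=H(X_i\mid\Psi)-c_i(s).
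\]
The average of the left-hand side over $\mathcal{S}$ is $H(X_i\mid Y_i,V_i)$. Summing over $i$ and using \eqref{eq:pin}, we obtain for $\epsilon>0$
\[
H(X\mid Y,V)\ge h+\tau_n-\tau_n/\epsilon,\qquad\text{and hence}\qquad g\le\tau_n/\epsilon .
\]
If $\tau_n>0$, take $\epsilon=\sqrt{\tau_n/\log|\cX|}$ in \eqref{eq:master}. If $\tau_n=0$, let $\epsilon\to0$ and use that $\cR$ is closed. In both cases, by \eqref{eq:tau},
\[
(R_n+\rho_n,\,R_{0,n}+\rho_n,\,D_n,\,\Delta_n)\in\cR,\qquad \rho_n:=2\sqrt{\big(R_n-\RWZ(D_n)\big)\log|\cX|}.
\]

The choice $U=T=V$ shows that $\RWZ(D)$ is the least $R$ with $(R,0,D,0)\in\cR$. As $\cR$ is closed, the nonincreasing function $\RWZ$ is right-continuous. The codes in Definition~\ref{def:ach} satisfy
\[
0\le R_n-\RWZ(D_n)\le R+\delta-\RWZ(D+\delta).
\]
Letting $\delta\to0$ proves (ii). Case (a) is the case $\rho=0$.

\medskip
In the remaining cases we take $\epsilon=0$, so that $\tilde Z=Z$. Since $\cR$ is closed, it suffices to show that $(R_n,R_{0,n},D_n,\Delta_n)\in\cR$.

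\medskip\emph{Proof of case (b)}: Both $\cR$ and the parameters of a code depend on $p(x,y,z)$ only through $p(x,y)$ and $p(x,z)$. We may therefore assume that $X\to Y\to Z$ or that $X\to Z\to Y$.

Suppose that $X\to Y\to Z$. Then $Z^n$ is independent of $(X^n,M,K)$ given $Y^n$. Hence $H(X_i\mid Y_i,V_i)=H(X_i\mid\Psi,X^{i-1})$, so $g=0$ and \eqref{eq:master} is the claim.

Suppose that $X\to Z\to Y$. Let
\[
T_i^*:=(M,X^{i-1},Y^{i-1},Y_{i+1}^n),\qquad T^*:=(T_Q^*,Q),\qquad V^*:=(T^*,K).
\]
Then $T^*\to V^*\to X\to(Y,Z)$, $H(X\mid Y,V^*)=h$, and $d(X\mid Y,V^*)\le D_n$. Moreover,
\[
nI(X;V^*\mid Y,T^*)=I(X^n;K\mid M,Y^n)\le nR_{0,n}.
\]
Since $Y^n$ can be simulated from $Z^n$, we have $X_i\to(M,Z^n,X^{i-1})\to(Z_i,T_i^*)$, and so $\Delta_n\le\ell(X\mid Z,T^*)$. With \eqref{eq:cR}, the triple $(T^*,T^*,V^*)$ proves the claim.

\medskip\emph{Proof of case (c)}: Here $D_n=\frac1n\sum_iH(X_i\mid\Psi)\ge h$.

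If $h\le H(X\mid Y,T)$, Lemma~\ref{lem}(b) gives a $C$ between $T$ and $(T,X)$ with $H(X\mid Y,C)=h$. The triple $(U,T,C)$ proves the claim, by \eqref{eq:losses}--\eqref{eq:cR0}.

Otherwise $H(X\mid Y,T)<h\le H(X\mid Y)$, and there is a $C$ between $\emptyset$ and $T$ with $H(X\mid Y,C)=h$. The triple $(C,C,C)$ satisfies \eqref{eq:R} by \eqref{eq:cR}, and it satisfies \eqref{eq:D}. It needs no key, and $\ell(X\mid Z,C)\ge\ell(X\mid Z,T)\ge\Delta_n$.

\medskip\emph{Proof of case (d)}: The memoryless property gives $H(X_i\mid Y_i,V_i')=H(X_i\mid\Psi,X_{i+1}^n)$, so $H(X\mid Y,V')=h$. Thus $V'$ satisfies \eqref{eq:R} and \eqref{eq:D}, by \eqref{eq:cR} and \eqref{eq:losses}.

If $H(X\mid Z,T)\le H(X\mid Z,V')$, the triple $(V',V',V')$ proves the claim. Otherwise $H(X\mid Z,V')<H(X\mid Z,T)\le H(X\mid Z,U)$, and there is a $C$ between $U$ and $V'$ with $H(X\mid Z,C)=H(X\mid Z,T)$. The triple $(U,C,V')$ then proves the claim, by \eqref{eq:losses} and \eqref{eq:cR0}.

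\subsection{Cardinality bounds}

As before, let $U$ be a function of $T$ and $T$ a function of $V$. Write the joint PMF as
\[
p(u)\,p(t|u)\,p(v|t)\,p(x|v)\,p(y,z|x).
\]
We change the first three factors in turn, only shrinking their supports. This preserves the Markov chain and the functional relations. By Carath\'eodory's theorem, $r$ averages can be preserved with $r+1$ support points.
\begin{enumerate}
\item For each $t$, change $p(v|t)$ so as to preserve $p(x|t)$ and the values of $H(X\mid Y,V)$ and $d(X\mid Y,V)$ given $T=t$. This needs at most $|\cX|+2$ values of $v$.
\item For each $u$, change $p(t|u)$ so as to preserve $p(x|u)$ and the values of $H(X\mid Y,V)$, $d(X\mid Y,V)$, $H(X\mid Z,T)$ and $\ell(X\mid Z,T)$ given $U=u$. This needs at most $|\cX|+4$ values of $t$.
\item Change $p(u)$ so as to preserve $p(x)$, $H(X\mid Y,V)$, $d(X\mid Y,V)$, $\ell(X\mid Z,T)$ and $\Lambda(U,T,V)$. This needs at most $|\cX|+4$ values of $u$.
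\end{enumerate}
The right-hand sides of \eqref{eq:R}--\eqref{eq:Delta} are unchanged, and the stated bounds follow. For bounded alphabets, the admissible joint PMFs form a compact set on which these right-hand sides are continuous. Hence $\cR$ is closed. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Let $X=(A,B)$ consist of two independent uniform bits. Both $Y$ and $Z$ reveal $A$. If $A=0$, they reveal nothing else. If $A=1$, then $Y$ also contains the output of a binary symmetric channel with input $B$ and crossover probability $1/4$, and $Z$ also contains the output of an erasure channel with input $B$ and erasure probability $3/4$. The actions are bits $\hat b$. Both losses equal $1$ if $A=0$ and $\hat b\ne B$, and equal $0$ otherwise.

\medskip\emph{$Z$ is less noisy than $Y$}: Let $h_2$ be the binary entropy function, and put $f(t)=\frac14h_2(t)-h_2(s)$ with $s=\frac14+\frac t2$. Since $s(1-s)\ge t(1-t)$,
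\[
f''(t)\ln2=-\frac1{4t(1-t)}+\frac1{4s(1-s)}\le0 .
\]
For any input PMF and any $T\to X\to(Y,Z)$, let $\pi=\Pr\{B=1\mid T,A=1\}$. By Jensen's inequality,
\[
I(T;Z)-I(T;Y)=\Pr\{A=1\}\Big(f\big(\mathbb{E}[\pi\mid A=1]\big)-\mathbb{E}[f(\pi)\mid A=1]\Big)\ge0 .
\]

\emph{Every tuple in $\cR$ with $R_0=0$ has $\Delta\le D$}: Applying the last inequality given each value of $U$ shows that the bracket in \eqref{eq:R0} is not positive. Hence $I(X;V\mid Y,T)=0$, and
\[
d(X\mid Y,V)=d(X\mid Y,V,T)=d(X\mid Y,T).
\]
Losses occur only when $A=0$, and then $Y$ and $Z$ carry the same information. So $d(X\mid Y,T)=\ell(X\mid Z,T)$, and \eqref{eq:D} and \eqref{eq:Delta} give $\Delta\le D$.

\medskip\emph{A code with $\Delta_n>D_n$}: Choose $n\ge2$ with $1/n\le R$, and use no key. The encoder sends the single bit $M=B_1\oplus B_2$ if $(A_1,A_2)=(0,1)$, and it sends $M=0$ otherwise.

Consider any position $i$, and suppose that $A_i=0$. Unless $i=1$ and $A_2=1$, the bit $B_i$ is uniform given the observations of either receiver, so both err with probability $1/2$. The exceptional event $(A_1,A_2)=(0,1)$ has probability $1/4$. On this event, guessing $B_1$ is equivalent to guessing $B_2$, which has not yet been disclosed. The decoder then errs with probability $1/4$, and the eavesdropper with probability $3/8$. Therefore,
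\[
D_n=\frac14-\frac1{16n}<\frac14-\frac1{32n}=\Delta_n .
\]
The tuple $(R,0,D_n,\Delta_n)$ is achieved by this code and by its repetitions, and it lies outside $\cR$. \qed

\section{Proof of Lemma \ref{lem}}\label{app:lem}

\emph{Proof of (a)}: The Markov chain gives
\[
\Lambda(U,T,V)=I(X;V\mid Y,T)+I(X;T\mid Y,U)-I(X;T\mid Z,U).
\]
It also gives $I(X;T\mid S,U)=I(X;T\mid U)-I(S;T\mid U)$ for $S\in\{Y,Z\}$. Substituting proves the claim.

\medskip\emph{Proof of (b)}: Toss an independent coin with bias $\theta$. Let $C=(1,B)$ with probability $\theta$, and $C=(0,A)$ otherwise. Then $A$ is a function of $C$, and $C$ is generated from $B$ alone, so the Markov chain holds. Moreover,
\[
H(X\mid S,C)=\theta H(X\mid S,B)+(1-\theta)H(X\mid S,A),
\]
which equals $\mu$ for a suitable $\theta\in[0,1]$.

\medskip\emph{Proof of (c)}: The function $\phi_\ell$ is concave, being an infimum of linear functions. If $X\to A\to B$, then $\ell(X\mid A)=\ell(X\mid A,B)\le\ell(X\mid B)$ by Jensen's inequality.

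The function $\phi_\ell$ is also bounded and uniformly continuous. By Pinsker's inequality, for each $\zeta>0$ there is a finite $c_\zeta>0$ such that
\[
\phi_\ell(q')-\phi_\ell(q)\le\zeta+c_\zeta D_{\mathrm{KL}}(q\|q')\qquad\text{for all PMFs } q,q'.
\]
Take $q=p_{X|A=a,B=b}$ and $q'=p_{X|A=a}$, and average over $(a,b)$. This gives
\[
\ell(X\mid A)-\ell(X\mid A,B)\le\zeta+c_\zeta I(X;B\mid A).
\]
The function $\omega_\ell(t):=\inf_{\zeta>0}(\zeta+c_\zeta t)$ has the required properties. \qed

\end{document}
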